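# Optimal error bounds for the decoupled cavity estimate of the first eigenvalue of random sparse matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabashima, Takahashi and Watanabe estimated the first (largest) eigenvalue $\Lambda$ of a symmetric random sparse matrix by treating the two kinds of cavity fields as uncorrelated. We determine the worst-case error of this estimate $\Lambda_0$, taken to be at least the spectral edge $2\sqrt{k_{\max}-1}$, in the large system limit. For every degree distribution with maximum $k_{\max}\ge3$, and i.i.d. entries of positive mean and maximal modulus one, we prove $|\Lambda-\Lambda_0|\le(k_{\max}-1)/\Lambda$ and $\Lambda\le\frac{1+\sqrt2}{2}\Lambda_0$, up to vanishing terms. Adjacency matrices with two degrees attain both bounds asymptotically as $k_{\max}$ grows. Under a monotonicity condition that covers biased signs and non-negative entries, $\Lambda_0$ is a lower bound, and a simple correction reduces the error to at most $2/\Lambda$. For biased signs, whenever a transition occurs, the estimated critical bias lies between the true one and $4/3$ times it. This factor is also optimal.

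## 1. Introduction

The first eigenvalue of a sparse matrix sets the onset of order in spherical spin models and governs the performance of spectral methods on networks. A formula that expresses it through a few statistics of the network is therefore useful, provided that its accuracy is known.

Such formulas have been established for dense matrices [1], and for graphs with given expected degrees when either the hubs or the mean connectivity dominate by logarithmic factors [2]. For finite connectivity, the leading eigenvalues of non-backtracking matrices are known in several models [3, 4]. When degrees fluctuate, however, they no longer give the first eigenvalue of the symmetric matrix.

Kabashima, Takahashi and Watanabe [5] characterized this eigenvalue through the joint distribution of two cavity fields, $A$ and $H$. A similar description was given for the Anderson model in [6]. Since the joint distribution is hard to handle, they proposed neglecting the correlations between the fields, and found good numerical agreement for entries with a large positive mean. Later work developed effective medium and defect approximations [7] and solved the joint equation by population dynamics [8]. To our knowledge, neither the sign nor the size of the decoupling error has been established.

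We show that, for bounded degrees and bounded entries of positive mean, the true eigenvalue asymptotically exceeds the estimate by at most the factor $(1+\sqrt2)/2=1.207\ldots$. We construct examples showing that this factor cannot be reduced. We also construct ensembles that supply asymptotically the same data to the estimate and have no relative error in the limit, so recalibrating it cannot close the gap.

The main tool is a symmetric matrix, built from the marginal distribution of $A$, whose norm is the exact growth rate of the mean of $H$. Its derivation uses size-biasing along a path [9], and it is related to the classical transfer operators for averaged resolvents [10]. Because our bounds concern the actual eigenvalue, we also prove the form of the cavity criterion that we need. That proof adapts the trace method for graphs with few short cycles [11, 12] and uses local test vectors, as in [13].

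Section 2 defines the model and states the results. Section 3 treats the cavity equations without decoupling, and section 4 bounds the effect of the neglected correlations. Three examples in section 5 show the limits of the bounds. Section 6 gives a summary.

## 2. Model definition and results

### 2.1. The ensemble

Fix a degree distribution $p(k)$ with largest degree $k_{\max}\ge3$. Take a degree sequence with $Np(k)+O(1)$ indices of degree $k$, and none if $p(k)=0$. Choose a simple graph uniformly among those with these degrees. Its links carry i.i.d. entries $J_{ij}=J_{ji}$ with a bounded law $p_{\rm J}$, which may have an atom at zero. All other entries of the matrix $\mathbf J$ vanish. Its first eigenvalue is $\Lambda$.

We scale the entries so that $W=|J|$ has essential supremum one. We write $m_n=\langle J^n\rangle$ and **assume $m_1>0$ throughout**. Put
$$
b=k_{\max}-1,\quad \lambda_*=2\sqrt b,\quad r(k)=\frac{kp(k)}{\sum_l lp(l)},\quad \kappa=\sum_k(k-1)r(k),\quad \mu=\kappa m_1 .
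$$
Let $\phi(W)=\langle J\mid W\rangle$. Some statements require one of the following conditions.

- **(P)** $\phi$ is non-negative.
- **(M)** $\phi$ is non-negative and non-decreasing.

Condition (M) holds for all non-negative entries. It also holds for the *binary entries* of [5], for which $J=\pm1$ with probabilities $(1\pm\Delta)/2$ and $\Delta>0$.

We use two standard facts [14]. First, the graph is a uniform pairing of half-links conditioned on an event whose probability is bounded away from zero. Second, the average over indices of a bounded function of a fixed-radius neighbourhood converges in probability to its expectation on a random tree. The root of this tree has degree law $p$, and each branch is a *cavity tree*, in which every vertex has $k-1$ children with probability $r(k)$.

The abbreviation "whp" means with probability tending to one as $N\to\infty$. Random $o(1)$ terms vanish in probability.

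### 2.2. The decoupled estimate

With $g=1/A$, the cavity equations of [5] are
$$
g_{i\to l}=\Big(\lambda-\sum_{j\in\partial i\setminus l}J_{ij}^2\,g_{j\to i}\Big)^{-1},\qquad
H_{i\to l}=\sum_{j\in\partial i\setminus l}J_{ij}\,g_{j\to i}H_{j\to i}. \tag{1}
$$
For $\lambda\ge\lambda_*$, let $\bar g$ be the smaller root of $\bar g=1/(\lambda-b\bar g)$. Iterating the first equation from zero gives an increasing sequence whose limit satisfies
$$
1/\lambda\le g\le\bar g\le 2/\lambda\le b^{-1/2}. \tag{2}
$$
For $\lambda>\lambda_*$, the iteration contracts the maximum norm by the factor $b\bar g^2<1$. The quantity $\lambda g$ is a power series in $\lambda^{-2}$ with non-negative coefficients, so it is continuous and non-increasing on $[\lambda_*,\infty)$.

Let $g$ denote the field at the root of the cavity tree, and $k-1$ the number of children of that root. The law of $1/g$ is the marginal $q(A)$ of [5]. Define
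$$
\theta_0(\lambda)=m_1\langle k-1\rangle\langle g\rangle=\mu\langle g\rangle,\qquad
\theta_1(\lambda)=m_1\langle(k-1)g\rangle, \tag{3}
$$
and
$$
\Lambda_j=\min\{\lambda\ge\lambda_*:\theta_j(\lambda)\le1\},\qquad j=0,1.
$$
The condition $\theta_0=1$ is equation (21) of [5], so $\Lambda_0$ is the decoupled estimate. The restriction to $\lambda\ge\lambda_*$ can only improve it, since $\Lambda\ge\lambda_*-o(1)$, as we recall in section 3.2. The corrected estimate $\Lambda_1$ is computed from the same marginal $q(A)$.

### 2.3. Statement of the bounds

**Theorem 1.** *For every ensemble of section 2.1,*
$$
|\Lambda-\Lambda_0|\le\frac b\Lambda+o(1).
$$
*In particular,*
$$
\Lambda\le\frac{\Lambda_0+\sqrt{\Lambda_0^2+4b}}2+o(1)\le\frac{1+\sqrt2}{2}\,\Lambda_0+o(1). \tag{4}
$$

**Theorem 2.** *Under (M), $\Lambda$ converges in probability to a constant $\Lambda_\infty$, and*
$$
\Lambda_0\le\Lambda_1\le\Lambda_\infty\le\Lambda_1+2/\Lambda_\infty .
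$$
*If $r$ is not a point mass and $\Lambda_\infty>\lambda_*$, then $\Lambda_0<\Lambda_\infty$.*

*For binary entries, suppose that $\Lambda_\infty>\lambda_*$ at $\Delta=1$. Then there is $\Delta_{\rm c}<1$ such that $\Lambda_\infty>\lambda_*$ exactly when $\Delta>\Delta_{\rm c}$. Its decoupled estimate $\Delta_0=1/(\kappa\langle g\rangle)$, evaluated at $\lambda_*$, satisfies*
$$
\Delta_{\rm c}\le\Delta_0<\tfrac43\Delta_{\rm c}.
$$

**Theorem 3.** *Fix $a\ge2$. For all large $b$ there are degree distributions $p^+$ and $p^-$ with the same $k_{\max}=b+1$ and the same $\kappa$, with $p^+$ supported on $\{4,b+1\}$, such that the following hold as $b\to\infty$.*

1. *With all entries equal to one, both ensembles satisfy $\Lambda_0/\sqrt b\to a$, and $A/\lambda\to1$ in probability uniformly in $\lambda\ge\lambda_*$.*
2. *With these entries, $\Lambda_\infty/\sqrt b$ tends to $(a+\sqrt{a^2+4})/2$ for $p^+$ and to $a$ for $p^-$.*
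3. *For $p^+$ with binary entries, $\Delta_0/\Delta_{\rm c}\to4/3$.*

The first bound in (4) is thus asymptotically attained at every value of $\Lambda_0/\sqrt b$, and the second at $a=2$.

## 3. Cavity approach without decoupling

We assume (P) in this section.

### 3.1. Growth rate of the first order fields

Keep the fields $g$ fixed, start from $H^0=1$, and iterate the second equation of (1) $n$ times on the cavity tree. Averaging the root field $H^n$ over the signs, given the tree and the moduli, yields
$$
Z_n=\sum_{y_1,\dots,y_n}\ \prod_{t=1}^n\phi(W_{y_t})\,g_{y_t}.
$$
The sum is over paths descending from the root. Here $W_y$ and $g_y$ belong to the link from $y$ to its parent.

Draw $k$ from $\hat r(k)=(k-1)r(k)/\kappa$, and use independent copies of $W$ and $g$ to form
$$
X=\lambda-\sum_{j=1}^{k-2}W_j^2g_j\ \ge\ \bar g+1/\bar g>2 .
$$
For $\alpha,\beta=0,1,\dots$, define
$$
M(X)_{\alpha\beta}=\binom{\alpha+\beta}{\alpha}X^{-\alpha-\beta-1},\qquad
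\mathcal M_{\alpha\beta}=\sqrt{m_{2\alpha+1}m_{2\beta+1}}\ \langle M(X)_{\alpha\beta}\rangle ,
$$
and set $\theta(\lambda)=\kappa\|\mathcal M\|$, using the operator norm on $\ell^2$. Finally, let $\zeta(X)=(X-\sqrt{X^2-4})/2$. This function is convex and decreasing, with $\zeta+1/\zeta=X$. In particular, $\zeta(X)\le\bar g$.

**Lemma 1.** *On $[\lambda_*,\infty)$, the function $\theta$ is continuous and strictly decreases to zero. For each such $\lambda$, the ratio $\langle Z_n\rangle/\theta^n$ stays between two positive constants. Moreover,*
$$
\theta\le\mu\langle\zeta(X)\rangle. \tag{5}
$$

*Proof.* By (P), $0<m_{2\alpha+1}=\langle\phi(W)W^{2\alpha}\rangle\le m_1$. The entries of $M(X)$ sum to $1/(X-2)$, so $\mathcal M$ is compact and depends continuously on $\lambda$. Every entry of $\lambda\mathcal M$ is non-increasing in $\lambda$. This proves the first assertion.

Selecting a path weights each of its interior vertices by its number of children. Hence
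$$
\langle Z_n\rangle=\kappa^n\Big\langle\prod_{t=1}^n\phi(W_t)g_t\Big\rangle,\qquad
g_t=\frac1{X_t-W_{t+1}^2g_{t+1}}\quad(t<n), \tag{6}
$$
where the $X_t$, the $W_t$ and $g_n$ are independent copies of $X$, $W$ and $g$. Apply the expansion
$$
(X-z)^{-\alpha-1}=\sum_\beta M(X)_{\alpha\beta}z^\beta \tag{7}
$$
successively at $t=1,\dots,n-1$. All terms are non-negative, and we obtain
$$
\langle Z_n\rangle=\kappa^n\sqrt{m_1}\,(\mathcal M^{n-1}f)_0,\qquad f_\alpha=\sqrt{m_{2\alpha+1}}\,\langle g^{\alpha+1}\rangle .
$$
Since $f\in\ell^2$, this is $O(\theta^n)$.

The identity $\binom{\alpha+\beta}{\alpha}=\sum_j\binom\alpha j\binom\beta j$ shows that $\mathcal M$ is positive semidefinite. Its entries are positive, so it has a positive unit top eigenvector $\psi$. Thus $(\mathcal M^{n-1}f)_0\ge f_0\psi_0^2\|\mathcal M\|^{n-1}$, which gives the matching lower bound.

By (7), the positive vector $(\zeta(X)^\alpha)_\alpha$ is an eigenvector of $M(X)$ with eigenvalue $\zeta(X)$. Therefore $\|M(X)\|=\zeta(X)$. Entrywise comparison and the triangle inequality give $\|\mathcal M\|\le m_1\langle\|M(X)\|\rangle$, which is (5). ∎

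### 3.2. From the growth rate to the first eigenvalue

**Proposition 1.** *Under (P), $\Lambda$ converges in probability to*
$$
\Lambda_\infty=\min\{\lambda\ge\lambda_*:\theta(\lambda)\le1\}.
$$

*Proof of the lower bound.* Fix $t$ and $\varepsilon>0$. Whp some ball of radius $t$ is a full $k_{\max}$-regular tree with all moduli at least $1-\varepsilon$. This is the aggregated defect of [7]. Signs on a tree can be removed by a diagonal conjugation, so this submatrix has first eigenvalue at least $(1-\varepsilon)\lambda_*\cos\frac\pi{t+2}$. Hence
$$
\Lambda\ge\lambda_*-o(1). \tag{8}
$$
This argument does not use (P).

Now suppose that $\lambda=\Lambda_\infty>\lambda_*$. By Lemma 1, $\langle Z_n\rangle$ is bounded above and away from zero. Expand $(H^n)^2$ as a sum over pairs of paths, and group the pairs by the generation $t$ after which they separate. The subtrees below the separation are independent, so
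$$
\langle(H^n)^2\rangle\le(b\bar g^2)^n+b^2\sum_{t<n}(b\bar g^2)^t\langle Z_{n-t-1}\rangle^2=O(1). \tag{9}
$$

On the finite graph and on its limiting tree, put $S=\sum_{t<n}H^t$, $e=H^0-H^n$, and
$$
A_i=\lambda-\sum_{j\in\partial i}J_{ij}^2g_{j\to i},\qquad
v_i=\frac1{A_i}\sum_{j\in\partial i}J_{ij}g_{j\to i}S_{j\to i}.
$$
Here $1/\bar g-\bar g\le A_i\le\lambda$. On every link, (1) gives
$$
A_iv_i=S_{i\to j}+J_{ij}g_{j\to i}S_{j\to i}-e_{i\to j},
$$
$$
A_ig_{i\to j}=A_jg_{j\to i}=1-J_{ij}^2g_{i\to j}g_{j\to i}\ge\tfrac12 .
$$
Eliminating $S_{i\to j}$ between the first identity and its counterpart for $j$ yields
$$
v_j=g_{j\to i}(J_{ij}v_i+S_{j\to i})+O(|e_{i\to j}|+|e_{j\to i}|).
$$
Multiply by $J_{ij}$ and sum over $j\in\partial i$. The main terms add up to $\lambda v_i$. By (9), the mean square of $(\mathbf Jv-\lambda v)_i$ at the root of the limiting tree is therefore bounded uniformly in $n$. Averaging first over the signs and using Lemma 1 shows that $\langle v_i\rangle\ge cn$ at the root, for some $c>0$.

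For fixed $n$, contraction of the $g$ iteration makes $v_i$ and $(\mathbf Jv)_i$ uniform limits of bounded local functions. Consequently $|\mathbf Jv-\lambda v|\le(C/n)|v|$ whp on the finite graph, with $C$ independent of $n$. There is then an eigenvalue within $C/n$ of $\lambda$, and $n$ is arbitrary.

*Proof of the upper bound.* Fix $\lambda>\Lambda_\infty$, so that $\theta<1$ and $b\bar g^2<1$. Fix also $R>0$. Let $\ell=\lfloor\frac1{10}\log_bN\rfloor$, and let $L\sim R\ln N$ be even.

**Step 1: cycles.** Exploring a ball of radius $\ell$ involves $O(N^{1/10})$ pairings, each of which closes a cycle with probability $O(N^{-9/10})$. Two closures have probability $O(N^{-8/5})$. Thus whp every such ball contains at most one cycle.

In a connected graph with one cycle, the lifts of a vertex to the universal cover are attached periodically along a line. At most two of them lie at any given distance from a given point. Hence:

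(C1) Whp, at most two non-backtracking walks of any given length $\le\ell$ join two given indices.

A connected subgraph with at most $L$ links can be traced by a walk of at most $2L$ steps. The expected number of such walks that close at least $\chi$ cycles is at most $Nk_{\max}^{2L+1}(CL^2/N)^\chi$. For a sufficiently large constant $\chi=\chi(R)$ we obtain:

(C2) Whp, every connected subgraph with at most $L$ links has at most $\chi$ independent cycles.

**Step 2: a tail bound on the tree.** Define $\bar Z_n$ like $Z_n$, but compute the fields from the boundary value $\bar g$ in generation $n$. It depends only on the first $n$ generations, and it dominates $Z_n$ whatever lies below them. By contraction and (2), the fields in generation $t$ increase by a factor at most $1+2(b\bar g^2)^{n-t}$. Hence $\bar Z_n\le CZ_n$, and we can fix $h\ge2$ with $\langle\bar Z_h\rangle\le1/4$.

Write $\bar Z_n=\sum_y\bar w_y$, summing over generation $n$, so that $\bar w_y\le\bar g^n\le2^{-n/2}$. Monotonicity in the boundary values gives
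$$
\bar Z_{n+h}\le\sum_y\bar w_y\bar Z_h(y),
$$
where the $\bar Z_h(y)\le b^h$ are independent copies of $\bar Z_h$, given the first $n$ generations. Set $Y_j=2^j\bar Z_{jh}/(2b^h)$. Using $e^z\le1+2z$ on $[0,1]$, we get
$$
\big\langle e^{Y_{j+1}}\mid\text{first }jh\text{ generations}\big\rangle
\le\prod_y\Big(1+\frac{2^j\bar w_y}{2b^h}\Big)\le e^{Y_j}.
$$
Thus $\langle e^{Y_j}\rangle\le e$ for all $j$. Since $\bar Z_n\le b^h\bar Z_{h\lfloor n/h\rfloor}$, it follows that, uniformly in $n$,
$$
\Pr\big[\bar Z_n>2^{-n/h}(\ln N)^2\big]=O(N^{-2}). \tag{10}
$$

**Step 3: walk sums on the graph.** For a non-backtracking walk $Q=(i_0,\dots,i_m)$, let
$$
w(Q)=\prod_{t=1}^m\phi(W_{i_{t-1}i_t})\,g_{i_t\to i_{t-1}}.
$$
Call a step *$n$-free* if its non-backtracking continuations of length at most $n$ have distinct endpoints.

For $n\le\ell$, explore these continuations from a given half-link. Each pairing reaches a new index of degree $k$ with probability at most $r(k)(1+O(N^{-9/10}))$. Any prescribed tree therefore appears with at most a constant times its probability under the cavity tree law. By (10) and a union bound, whp the continuations of length $n$ of every $n$-free step have total weight at most $2^{-n/h}(\ln N)^2$, for all $n\le\ell$.

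Consider walks of length $1\le m\le\ell$ from $i_0$. Classify them by the first $t$ for which step $t$ is $(m-t)$-free. If $t\ge2$, two continuations of step $t-1$ meet, and their union contains the unique cycle of the ball. Fix an index on that cycle. Then $(i_0,\dots,i_{t-1})$ is an initial part of a non-backtracking walk of length at most $\ell$ to that index. By (C1), there are at most $2(\ell+1)$ such walks.

For each $t$ there are thus $O(\ell)$ choices of the first $t$ steps, each of weight at most $\bar g^t\le2^{-t/h}$. The total weight of the walks of length $m$ is at most $C2^{-m/h}(\ln N)^4$. This is less than one at $m=\ell$. Cutting longer walks into pieces of length $\ell$, we conclude that whp
$$
\sum_{Q\text{ from }i_0,\ |Q|=m}\big(w(Q)+\bar g^{2m}\big)\le C(\ln N)^4\qquad\text{for all }i_0,m. \tag{11}
$$
For the second term we used $b\bar g^2<1$.

**Step 4: the trace.** Fix a graph and moduli satisfying (C1), (C2) and (11), and average $\operatorname{Tr}\mathbf J^L$ over the signs. A closed walk contributes the product of its moduli, times $\phi(W)/W\in[0,1]$ for each link crossed an odd number of times. Walks using a zero entry contribute nothing.

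Erasing backtracks preserves these parities. It leaves a non-backtracking walk $P$ from some index $i_0$ to itself, of length at most $L$. Consider all walks, of any length, that reduce to $P$, and weight each by its product of moduli times $\lambda^{-\text{length}-1}$. Their sum is a resolvent entry on the universal cover, namely $A_{i_0}^{-1}\prod_{\text{steps of }P}Wg$. Hence
$$
\lambda^{-L}\langle\operatorname{Tr}\mathbf J^L\rangle_{\rm signs}\le C\sum_P\ \prod_{\text{steps}}Wg\prod_{\text{odd links}}\frac{\phi(W)}W. \tag{12}
$$

The empty walks contribute $O(N)$. Otherwise, every index other than $i_0$ has degree at least two in the subgraph traced by $P$. Cut this subgraph at $i_0$ and at its indices of degree at least three. By (C2), there are at most $3\chi$ segments. The walk crosses a whole segment whenever it enters one.

List the segments in the order and direction of their first crossing. A segment $Q$ contributes $w(Q)$ to (12) if it is crossed once, and at most $\bar g^{2|Q|}$ otherwise. Each segment starts at $i_0$ or at the end of an earlier one. By (11), the sum of $\prod_Q(w(Q)+\bar g^{2|Q|})$ over all lists is at most $N(\ln N)^{O(1)}$.

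A list determines the subgraph, which has at most $L$ indices. Specify the length of $P$ and its positions at multiples of $\ell$. By (C1), at most $L(2L)^{\lceil L/\ell\rceil}=(\ln N)^{O(1)}$ walks have a given list.

The right-hand side of (12) is therefore at most $N(\ln N)^{O(1)}$. Markov's inequality gives $\Lambda^L\le N^2\lambda^L$ whp, so $\Lambda\le\lambda e^{2/R}+o(1)$. Let $R\to\infty$ and $\lambda\downarrow\Lambda_\infty$. ∎

## 4. Effect of the neglected correlations

### 4.1. Direction of the error

**Lemma 2.** *Under (M), $\theta_0\le\theta_1\le\theta$. The first inequality is strict unless $r$ is a point mass.*

*Proof.* The conditional mean of $g$ strictly increases with the number of children of the root. This gives the assertions about $\theta_0$ and $\theta_1$.

In (6), each factor $\phi(W_t)$ and $g_t$ is a non-negative, non-decreasing function of the independent variables $W_s$, $-X_s$ and $g_n$. Harris's inequality [15] states that the mean of a product of such functions is at least the product of their means.

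The variable $g_{n-1}$ is the root field with $r$ replaced by $\hat r$ at the root. It therefore stochastically dominates $g_n$, and
$$
\mu\langle g_{n-1}\rangle=\mu\Big\langle\frac1{X-W^2g}\Big\rangle=\theta_1. \tag{13}
$$
The recursion in (6) preserves stochastic order, so every $g_t$ with $t<n$ dominates $g_{n-1}$. Thus $\langle Z_n\rangle\ge\theta_0\theta_1^{n-1}$. Lemma 1 gives $\theta\ge\theta_1$. ∎

### 4.2. Size of the error

We now allow any $p_{\rm J}$ of section 2.1. Round the entries independently by setting $J'=\operatorname{sign}J$ with probability $|J|$, and $J'=0$ otherwise. Then $\langle J'\mid J\rangle=J$. The rounded ensemble has the same $\mu$ and satisfies (P). We mark its quantities with primes. Its moduli equal one with probability $\nu=\langle|J|\rangle$, and $\nu^2\le m_2$.

**Lemma 3.** *Let $\lambda\ge\lambda_*$ and $x=b/\lambda^2$. Suppose that $\theta'(\lambda)\ge1$, and that either $x\le3/16$ or the entries are binary. Then*
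$$
\theta_0(\lambda)>(1-x)\,\theta'(\lambda).
$$

*Proof.* Introduce
$$
u=\lambda\langle g\rangle,\quad u'=\lambda\langle g'\rangle,\quad T=\lambda\langle\zeta(X')\rangle,\quad U=\lambda\bar g .
$$
Since $\theta_0=\mu u/\lambda$ and $\theta'\le\mu T/\lambda$ by (5), it suffices to prove $(1-x)T<u$.

The function $F(y)=\lambda\zeta\big(\lambda-(b-1)y/\lambda\big)$ is increasing and convex on $[0,U]$, with $F(U)=U$. Put $V=F(1)\in(1,U]$. The equations defining $\bar g$ and $\zeta$ give
$$
(1-x)U=1+xU(U-1),\qquad (1-x)V=1+\frac xbV(V-1).
$$
The chord of $(1-x)F$ over $[1,U]$ consequently has slope at most $xU$.

Complete the sum defining $X'$ to $b-1$ terms. Monotonicity and convexity give $T\le\langle F(\lambda W'g')\rangle$. If $W'=0$, use $F(0)\le V$. If $W'=1$, use the chord. The result is
$$
(1-x)T-1\le\frac xbV(V-1)+xU\nu(u'-1). \tag{14}
$$

We compare the right-hand side with $u-1$. Jensen's inequality in (1) gives $\langle g\rangle\ge1/(\lambda-\kappa m_2\langle g\rangle)$. Also $\kappa m_2\ge\mu^2/b$, and $\theta'\ge1$ implies $\mu\ge\lambda/T$. Therefore
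$$
u-1\ge\frac{\kappa m_2u^2}{\lambda^2}\ge\frac{u^2}{bT^2}. \tag{15}
$$

*Case $x\le3/16$.* Here $U\le4/3$. The identity $\lambda g'=1+g'\sum_jW'_jg'_j$ gives $u'-1\le\kappa\nu\bar g^2$. By (15) and $\nu^2\le m_2$,
$$
\nu(u'-1)\le U^2(u-1).
$$
Since $T\le U$ and $u\ge1$, (15) also gives $1/b\le U^2(u-1)$. The right-hand side of (14) is thus at most
$$
\big[xU^3(U-1)+xU^3\big](u-1)=xU^4(u-1)\le\tfrac{16}{27}(u-1).
$$

*Binary case.* Here $\nu=1$, $u'=u$, $x\le1/4$ and $U\le2$. Since $\lambda^2\ge4b$ and $b\ge2$,
$$
\lambda-\frac{b-1}\lambda\ge\frac{2\lambda}3+\frac3{2\lambda},
$$
which gives $V\le3/2$. The inequality $F(y)\le Vy$ holds at $y=1$ and $y=U$, and hence between them. Thus $T\le Vu$, and (15) gives $1/b\le V^2(u-1)$. The right-hand side of (14) is at most
$$
\big[xV^3(V-1)+xU\big](u-1)\le\tfrac{59}{64}(u-1).
$$
Since $u>1$, both cases give $(1-x)T<u$. ∎

### 4.3. Proof of Theorem 1

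The first eigenvalue is convex in the matrix. Jensen's inequality, Proposition 1 and the bound $|\Lambda'|\le k_{\max}$ give
$$
\langle(\Lambda-\Lambda'_\infty)_+\rangle\le\langle(\Lambda'-\Lambda'_\infty)_+\rangle\to0 .
$$
Put $\lambda=\Lambda'_\infty$ and $\lambda_0=\lambda-b/\lambda=(1-x)\lambda$. We claim that $\lambda_0\le\Lambda_0$.

This is immediate if $\lambda_0\le\lambda_*$. Otherwise $\lambda>(1+\sqrt2)\sqrt b$, so $\theta'(\lambda)=1$ and $x<3-2\sqrt2<3/16$. Since $\lambda\theta_0(\lambda)$ is non-increasing, Lemma 3 gives
$$
\theta_0(\lambda_0)\ge\frac{\theta_0(\lambda)}{1-x}>1,
$$
which proves the claim. Hence $\Lambda-b/\Lambda\le\Lambda_0+o(1)$. Solving for $\Lambda$ and using $4b\le\Lambda_0^2$ yields (4).

For the other direction, take the vector of degrees as a test vector. Its Rayleigh quotient converges in probability to $m_1(\kappa+1)>\mu$. Together with (8), this gives $\Lambda\ge s-o(1)$, where $s=\max(\mu,\lambda_*)$. At $\lambda=s+b/s$ we have $\bar g=1/s$, so $\theta_0\le\mu/s\le1$. Thus
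$$
\Lambda_0\le s+b/s\le\Lambda+b/\Lambda+o(1).\qquad∎
$$

### 4.4. Proof of Theorem 2

The functions $\theta_0$, $\theta_1$ and $\theta$ are continuous and strictly decreasing. Proposition 1 and Lemma 2 therefore give convergence, the ordering $\Lambda_0\le\Lambda_1\le\Lambda_\infty$, and the strict inequality.

Let $\lambda=\Lambda_\infty$ and $\lambda_1=\lambda-\bar g(\lambda)\ge\lambda-2/\lambda$. We must show that $\Lambda_1\ge\lambda_1$, and may assume $\lambda_1>\lambda_*$. The fields $g$ decrease with $\lambda$, so on the same tree $X(\lambda_1)\le X(\lambda)-\bar g(\lambda)$. By (13) and (5),
$$
\theta_1(\lambda_1)\ge\mu\Big\langle\frac1{X(\lambda)-\bar g(\lambda)}\Big\rangle\ge\mu\langle\zeta(X(\lambda))\rangle\ge\theta(\lambda)=1 ,
$$
as required.

For binary entries, $g$ does not depend on $\Delta$, and both $\theta$ and $\theta_0$ are proportional to $\Delta$. Thus $\Delta_{\rm c}$ is determined by $\theta(\lambda_*)=1$, and
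$$
\Delta_0/\Delta_{\rm c}=\theta(\lambda_*)/\theta_0(\lambda_*).
$$
This ratio is at least one by Lemma 2. It is less than $4/3$ by Lemma 3 with $\Delta=1$ and $x=1/4$. ∎

## 5. Application to three examples

The first two examples prove Theorem 3. We specify $r$ and take $p(k)\propto r(k)/k$.

### 5.1. Two degrees with rare hubs

Let all entries equal one, and define $p^+$ by
$$
r(b+1)=a/\sqrt b,\qquad r(4)=1-a/\sqrt b .
$$
Then $\kappa\sim a\sqrt b$. For any ensemble with these values of $\kappa$ and $b$, (1) and (2) give
$$
0\le\langle1-A/\lambda\rangle\le\kappa\bar g/\lambda\le\kappa/(2b)\to0 .
$$
Since $1\le\lambda/A\le2$, it follows that $\theta_0(y\sqrt b)\to a/y$ for each $y\ge2$. Hence $\Lambda_0/\sqrt b\to a$.

A root with $b$ children has $g\ge1/(\lambda-b/\lambda)$. Keeping only such roots in (3), we find
$$
\theta(y\sqrt b)\ge\theta_1(y\sqrt b)\ge\frac a{y-1/y}. \tag{16}
$$
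Thus $\Lambda_\infty/\sqrt b\ge(a+\sqrt{a^2+4})/2$. Theorem 1 supplies the matching upper limit.

For binary entries, $\Delta_0\to2/a$, whereas (16) at $y=2$ gives $\Delta_{\rm c}\le3/(2a)<1$. By Theorem 2, $\Delta_0/\Delta_{\rm c}\to4/3$.

The discrepancy comes from the difference between $r$ and $\hat r$. A random link rarely ends at a hub, so hubs barely affect $\langle g\rangle$. Under $\hat r$, which governs the paths along which $H$ propagates, almost every index is a hub.

### 5.2. The same data with vanishing error

Put $d=\lfloor b^{3/4}\rfloor$, and define $p^-$ by
$$
r(b+1)=\frac1b,\qquad r(d+1)=\frac{b-3}{d-3}\Big(\frac a{\sqrt b}-\frac1b\Big),
$$
with the remaining mass at degree four. The values of $k_{\max}$ and $\kappa$ are exactly those of $p^+$. The conclusions about $A/\lambda$ and $\Lambda_0$ therefore carry over.

Under $\hat r$, the largest degree now has probability $1/\kappa\to0$. For the other degrees,
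$$
X\ge\lambda-d\bar g=\lambda\big(1-O(b^{-1/4})\big).
$$
Since $\lambda\zeta(X)\le2$ always, we obtain $\lambda\langle\zeta(X)\rangle\to1$. By (5) and Lemma 2, $\theta(y\sqrt b)\to a/y$. Hence $\Lambda_\infty/\sqrt b\to a$, which completes the proof of Theorem 3. ∎

### 5.3. An ensemble in which the estimate is too large

The monotonicity in (M) cannot be omitted from Theorem 2. Take a single degree with $b\ge64$, and let
$$
p_{\rm J}=\tfrac14\delta_{1}+\tfrac14\delta_{-1}+\tfrac12\delta_{1/2}.
$$
Condition (P) holds, $m_2=5/8$, and $m_{2\alpha+1}=4^{-\alpha-1}$. Thus $\mathcal M=2m_1\langle M(2X)\rangle$. Using $\zeta(2X)\le\zeta(X)/2\le1/\lambda$, we get
$$
\theta\le2\mu\langle\zeta(2X)\rangle\le\mu\Big\langle\frac1{X-1/(2\lambda)}\Big\rangle
<\mu\Big\langle\frac1{X-5/(8\lambda)}\Big\rangle\le\theta_0 .
$$
The last step uses $\theta_0=\theta_1$, (13) and Jensen's inequality. Since $\theta_0(\lambda_*)>\mu/\lambda_*=\sqrt b/8\ge1$, Proposition 1 gives $\Lambda_\infty<\Lambda_0$.

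## 6. Summary

For bounded degrees and i.i.d. entries of positive mean and maximal modulus one, the decoupled cavity estimate has asymptotic error at most $(k_{\max}-1)/\Lambda$. The true eigenvalue exceeds it by at most the factor $(1+\sqrt2)/2$, and graphs with two degrees show that neither constant can be improved. Under (M), the estimate is a lower bound. Retaining the correlation between the degree and $A$ then reduces the error to at most $2/\Lambda$, without solving for the joint distribution of the fields. We do not claim that this last constant is optimal.

These results concern $N\to\infty$ at a fixed degree distribution. The clusters responsible for the edge $\lambda_*$ may appear only at very large $N$ [7], so simulations such as those of [5] can follow a root of the decoupled equation below $\lambda_*$. Bounding the error in that range of sizes remains open.

## References

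[1] Füredi Z and Komlós J 1981 *Combinatorica* **1** 233

[2] Chung F, Lu L and Vu V 2003 *Proc. Natl Acad. Sci. USA* **100** 6313

[3] Stephan L and Massoulié L 2020 Non-backtracking spectra of weighted inhomogeneous random graphs, arXiv:2004.07408

[4] Louvaris M, Wise D T and Yehuda G 2024 On the spectral radius of the non-backtracking matrix of the configuration model, arXiv:2404.07321

[5] Kabashima Y, Takahashi H and Watanabe O 2010 Cavity approach to the first eigenvalue problem in a family of symmetric random sparse matrices, arXiv:1001.3935

[6] Biroli G, Semerjian G and Tarzia M 2010 Anderson model on Bethe lattices: density of states, localization properties and isolated eigenvalue, arXiv:1005.0342

[7] Kabashima Y and Takahashi H 2012 First eigenvalue/eigenvector in sparse random symmetric matrices: influences of degree fluctuation, arXiv:1204.5534

[8] Susca V A R, Vivo P and Kühn R 2019 Top eigenpair statistics for weighted sparse graphs, arXiv:1903.09852

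[9] Lyons R, Pemantle R and Peres Y 1995 *Ann. Probab.* **23** 1125

[10] Campanino M and Klein A 1986 *Commun. Math. Phys.* **104** 227

[11] Bordenave C 2015 A new proof of Friedman's second eigenvalue theorem and its extension to random lifts, arXiv:1502.04482

[12] Mohanty S, O'Donnell R and Paredes P 2019 Explicit near-Ramanujan graphs of every degree, arXiv:1909.06988

[13] Dong D and McKenzie T 2024 Arbitrary spectral edge of regular graphs, arXiv:2412.09570

[14] van der Hofstad R 2017, 2024 *Random Graphs and Complex Networks* vols 1 and 2 (Cambridge: Cambridge University Press)

[15] Harris T E 1960 *Proc. Camb. Phil. Soc.* **56** 13
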